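\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage{bm}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\setR}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{defi}{Definition}

\begin{document}
\title{SMML is a False Oracle, yet is not Consistent for Neyman-Scott under the Wallace Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict Minimum Message Length (SMML) has been credited, on heuristic grounds, with imitating the true parameter value (being a ``false oracle'') and with solving the Neyman-Scott problem. The known Neyman-Scott counterexample uses a prior under which the posterior itself fails, and leaves open the case of the Wallace prior, for which the claim was made. We address both matters for general optimal code-books. First, given $N$ incidental normal means with a diffuse prior, SMML imitates the true value of the structural parameter, whose model needs no smoothness, together with any $o(N)$ of the means, although not all $N$. For Neyman-Scott this yields the limit distribution of SMML, whose efficiency is exactly one half. Second, SMML is inconsistent for Neyman-Scott, at fixed bounded sequences of means, under the Wallace prior itself, where the posterior and the standard MML approximations are all consistent. The same is true under every i.i.d.\ prior on the means with a bounded, continuous density.
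\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ point} estimator can be examined in two ways. One may draw the parameter from a prior and ask how the estimate is distributed around it, or one may fix the parameter and ask whether the estimate converges to it. An estimator that passes the second test at every parameter value is \emph{consistent}.

For Strict Minimum Message Length (SMML) \cite{WB75} both questions are difficult, because the estimator is defined by a global optimisation that is NP-hard in general \cite{FW02}. The traditional test case is the following \cite{NS48}.

\begin{defi}
Fix $J\ge2$. In the \emph{Neyman-Scott problem} one observes independent $x_{nj}\sim\mathcal N(\mu_n,\sigma^2)$, for $n\le N$ and $j\le J$, and must estimate $\sigma^2$ jointly with $\mu=(\mu_1,\ldots,\mu_N)$.
\end{defi}

We take as observables the sufficient statistics
\[
m_n\defeq\frac1J\sum_j x_{nj},\qquad s^2\defeq\frac1{NJ}\sum_{n,j}(x_{nj}-m_n)^2 .
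\]
As $N\to\infty$, the estimate $\frac{J}{J-1}s^2$ converges to $\sigma^2$, and the Maximum Likelihood estimate, $s^2$, does not.

Two approximations of SMML were shown in \cite{DW97,Wallace05} to be consistent under the \emph{Wallace prior}, $1/\sigma$. Brand \cite{Brand} then showed that SMML is inconsistent under the prior $1/\sigma^{N+1}$, by a symmetry argument that does not apply to the Wallace prior. Under $1/\sigma^{N+1}$, however, the posterior of $\sigma^2$ itself concentrates at $s^2$. One could therefore still hold that the prior is at fault, and that SMML behaves as claimed when given a better one.

This paper proves two theorems about SMML under such better priors.

Theorem~\ref{T:oracle} concerns Wallace's thesis \cite{Wallace96} that SMML approximates a \emph{false oracle}: an estimator whose output, like a draw from the posterior, cannot fairly be told apart from the truth. We prove a form of this for a wide class of problems with $N$ incidental means, and show where it stops being true. For Neyman-Scott, with parameters drawn from a proper version of the Wallace prior, it gives
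\[
\sqrt N\left(\frac{\widehat{\sigma^2}_{\text{SMML}}}{\sigma^2}-1\right)\Rightarrow\mathcal N\left(0,\frac4{J-1}\right),
\]
which is twice the asymptotic variance of $\frac{J}{J-1}s^2$. It also shows that merely appending many unrelated normal means to an estimation problem makes SMML sample from that problem's posterior.

Theorem~\ref{T:inconsistent} shows that SMML is nevertheless not consistent for Neyman-Scott under the Wallace prior. Whichever optimal code-books are used, there are a fixed $\sigma$ and a fixed bounded sequence $\mu_1,\mu_2,\ldots$ at which the estimate does not converge to $\sigma^2$, even in probability. Here the posterior of $\sigma^2$ is consistent at every parameter value, so the failure belongs to SMML. Replacing the flat prior on the means by any bounded, continuous i.i.d.\ prior does not remove it.

The two theorems differ in scope. The first needs a proper prior that becomes flat in $\mu$ as $N$ grows. The second covers such priors, fixed proper priors, and the improper Wallace prior alike.

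\section{Definitions}

\subsection{Notation}

As in \cite{Brand}, $f(x|\theta)$ is the likelihood, $h$ a prior and $r$ the marginal, and boldface marks random variables. We write $r(A)$ for $\int_A r$, which under an improper prior is a scaled probability. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\gamma$ is the Euler-Mascheroni constant, and limits are as $N\to\infty$. Let
\[
K(t)\defeq\frac{t-1-\log t}{2},\qquad c_N\defeq\frac{(N/2e)^{N/2}}{\Gamma(N/2+1)}\sim\frac1{\sqrt{\pi N}} .
\]
A ball of radius $\rho\sqrt N$ in $\setR^N$ has volume $c_N(2\pi e\rho^2)^{N/2}$.

For Neyman-Scott it is convenient to set $v=\sigma^2/J$, $w=s^2/(J-1)$ and $\nu=N(J-1)$. Then $m\sim\mathcal N(\mu,vI)$ and, independently, $\nu w/v\sim\chi^2_\nu$. With respect to $\text{d}\log w\,\text{d}m$,
\begin{equation}\label{Eq:NS}
f(w,m|v,\mu)=C_\nu e^{-\nu K(w/v)}\,(2\pi v)^{-N/2}e^{-|m-\mu|^2/2v},
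\end{equation}
where $C_\nu$ is a constant of order $\sqrt N$.

\subsection{MML}

A \emph{code-book} is a measurable function $F$ from observations to parameters that takes countably many values $\theta_i$, its \emph{code-words}. The \emph{region} of $\theta_i$ is $F^{-1}(\theta_i)$, and its \emph{mass} is $q_i=q(\theta_i)=r(F^{-1}(\theta_i))$. Under a proper prior, SMML minimises the excess message length
\[
L(F)\defeq\E\log\frac{r(\mathbf x)}{q(F(\mathbf x))f(\mathbf x|F(\mathbf x))}.
\]
By Gibbs' inequality, replacing the $q_i$ by other weights of total at most $1$ cannot decrease this expression.

We use two weakenings of optimality. A sequence of code-books $F=F_N$ is \emph{near-optimal} if $L(F)-\inf L\to0$. A code-book with finite masses is \emph{locally optimal} if there is no $F'$, differing from it only on a set of finite scaled probability, for which
\begin{equation}\label{Eq:change}
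\int r(x)\log\frac{q(F(x))f(x|F(x))}{q'(F'(x))f(x|F'(x))}\,\text{d}x<0,
\end{equation}
where $q'$ denotes the masses of $F'$.

The integral is the change in $L$, so exact minimisers with finite $L$ have both properties.\footnote{For Neyman-Scott with a proper prior, a finite infimum is attained. Take a minimising sequence with $q_1\ge q_2\ge\cdots$, so that $q_i\le1/i$, and a subsequence along which each $q_i$ converges and each $\theta_i$ converges or leaves every compact set. As $f(x|\cdot)$ is continuous and vanishes at infinity, $M(x)=\max_iq_if(x|\theta_i)$ converges pointwise. Because $\E(M/r)\le1$, the positive part of $\log(M/r)$ is uniformly integrable, and Fatou's lemma applies.} Local optimality remains meaningful under an improper prior, and is the property on which the exchange arguments of \cite{Brand} rely. As in that paper, we do not address existence in the improper case. Our statements hold for every such code-book individually.

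\subsection{False oracles}

The true parameter has the property that, conditionally on it, the data follow the distribution that it names. For a code-book $F$ and a statistic $t(x)$, we measure the failure of this property by
\[
D(F;t)\defeq\sum_iq_i\,D_{\text{KL}}\big(\text{law of }t(\mathbf x)\text{ given }F(\mathbf x)=\theta_i\ \big\|\ \text{law of }t(\mathbf x)\text{ under }\theta_i\big).
\]
If $D(F;t)\to0$ then, by Pinsker's inequality, no test based on $t(\mathbf x)$ and $F(\mathbf x)$ can determine whether the estimate was computed from the data or the data were generated from the estimate. Note that $D(F;x)=L(F)$.

\section{Context, historical background, and aims}

\subsection{The distribution of SMML estimates}

The quadratic approximation of \cite{WF87} predicts that the rounding error of an MML estimate has about the covariance of its sampling error. Wallace \cite{Wallace96,Wallace05} went on to argue that SMML approximates a false oracle. Our factor of two is thus the one that these heuristics suggest, although MML has also been advocated for its efficiency \cite{Dowe11}.

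Rigorous results have been more limited. Dowty \cite{Dowty} describes the regions of SMML in exponential families. Makalic and Schmidt \cite{MS26} obtain the parametric rate in fixed dimension, under the assumption that the regions have the parametric size.

In quantisation theory, the error of good lattices is nearly Gaussian in divergence per dimension \cite{ZF96}, and good lossy codes imitate posterior samples in their empirical distribution \cite{Donoho,WO05}. Such results average over many coordinates, and so do not give the fluctuations of a single shared parameter such as $\sigma$. For that, we need the optimal $L$ to within $o(1)$. For normal means, Zador's bounds \cite{Zador} place it between $\frac12\log(\pi N)-1$ and $\frac12\log(\pi N)-\gamma$, asymptotically. Our argument requires closing this gap, and then showing that an additional structural parameter costs nothing.

\subsection{The consistency question}

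The general theory of two-part codes \cite{BC91} does not cover incidental parameters. The negative results known for SMML are that of \cite{Brand}, discussed above, and a specially constructed discrete problem \cite{BH19}. Both papers require convergence at every parameter value, and so do we. This is stronger than convergence on average over the prior, which Theorem~\ref{T:oracle} shows to hold. The possibility of such a gap, and the use of Baire category to exhibit it, go back to Freedman's work on posteriors \cite{Freedman}.

\subsection{Aims of this paper}

The methods of \cite{Brand} apply where SMML agrees with Maximum Likelihood. Our aim is to analyse SMML where it does not, which is where its advantages were expected to lie.

Two further borrowed ideas should be acknowledged. The random code-book of Lemma~\ref{L:upper} is a variant of those in \cite{Zador,LE18}. Lemma~\ref{L:half} is an asymptotic, one-sided relative of \v{S}id\'ak's inequality \cite{Sidak}. Related one-sided inequalities appear in \cite{NT25,Mulgund}, and the latter also works with shifted, truncated normal densities. We give a direct proof.

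\section{SMML analysis}

\subsection{Some special types of inference problems}

\begin{defi}
An \emph{incidental-means problem} has parameter $\theta=(\psi,\mu)\in\Psi\times\setR^N$ and observation $x=(y,z)\in Y\times\setR^N$, with $\Psi$ and $Y$ standard Borel spaces, such that:
\begin{enumerate}
\item $\mathbf y$ has an arbitrary likelihood $f(y|\psi)$;
\item given $y$, $\mathbf z\sim\mathcal N(\mu+b(\psi,y),\Sigma(\psi))$, where every $\Sigma(\psi)$ has its eigenvalues in $[1/\kappa,\kappa]$;
\item $\bm\psi$ and $\bm\mu$ are independent, with a proper prior $h$ and a proper prior density $p$, respectively.
\end{enumerate}
Everything except $\kappa$ may depend on $N$. The problem is \emph{diffuse} if the mutual information $I(\bm\psi;\mathbf y)$ is $o(\sqrt N)$, and $\log p$ is $\lambda$-Lipschitz with $\lambda\big(\sqrt N+\E|b(\bm\psi,\mathbf y)|\big)\to0$.
\end{defi}

Gaussian panel models with additive individual effects take this form when $y$ lists the within-group differences and $z$ the group means. We write $Q_\theta(x)$ for the residual sum of squares $(z-\mu-b)^\top\Sigma^{-1}(z-\mu-b)$, which under $\theta$ is $\chi^2_N$.

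Two consequences of the definition will be needed. Given $\bm\psi$, $\mathbf y$ and $\mathbf z-\bm\mu$, the density of $\mathbf z$ is a translate of $p$. Hence $\log r(z|y)$ is $\lambda$-Lipschitz in $z$. For the same reason,
\begin{equation}\label{Eq:indep}
D_{\text{KL}}\big(\text{law of }(\bm\psi,\mathbf y,\mathbf z)\ \big\|\ (\text{law of }(\bm\psi,\mathbf y))\otimes p\big)\le\lambda\E|\mathbf z-\bm\mu|\to0 .
\end{equation}

\begin{defi}
A \emph{proper Wallace prior} restricts $\sigma$ to a fixed interval $[\sigma_-,\sigma_+]$, with density proportional to $1/\sigma$, and independently takes the $\mu_n$ to be i.i.d.\ centred Laplace (or Cauchy) variables of scale $T_N$, where $T_N/N\to\infty$.
\end{defi}

\begin{lemma}\label{L:NSdiffuse}
Neyman-Scott with a proper Wallace prior is a diffuse incidental-means problem.
\end{lemma}

\begin{proof}
Take $\psi=v$, $y=w$, $z=m$, $b=0$ and $\lambda=\sqrt N/T_N$. The mutual information is the differential entropy of $\log\mathbf w$, which is bounded above, minus that of $\log\chi^2_\nu$. It is therefore $O(\log N)$.
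\end{proof}

For inconsistency, much less flatness is enough.

\begin{defi}
Neyman-Scott priors $h(v)p(\mu)$, with $h$ not depending on $N$, have an \emph{$(\eta,\epsilon,R)$-plateau} if:
\begin{enumerate}
\item $h$ is either a probability density or $1/v$ on $(0,\infty)$, and is bounded away from zero on $[\eta/2,4]$;
\item after multiplication by a constant, $p\le1$ on $\setR^N$ and $p\ge e^{-\epsilon N}$ on $[-R,R]^N$, for all large $N$.
\end{enumerate}
\end{defi}

\subsection{Relating SMML to the posterior}

Call a function $Q(z)=(z-z_0)^\top A(z-z_0)$ on $\setR^N$ a \emph{$\kappa$-form} if $A$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$. Our first tool states that in high dimension no arrangement of ellipsoids covers noticeably more than a random arrangement would.

\begin{lemma}\label{L:cover}
Let $\mathbf z$ have a density $r$ on $\setR^N$ whose logarithm is $\lambda$-Lipschitz, with $\lambda\sqrt N\to0$. Fix $\kappa$ and $\Lambda$. Let $E_i=\{Q_i\le\rho_i\}$, for countably many $\kappa$-forms $Q_i$ and numbers $\rho_i\in[N/2,2N]$. If $\sum_i\Prob(\mathbf z\in E_i)\le\Lambda$, then
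\[
\Prob\Big(\mathbf z\notin\bigcup_iE_i\Big)\ge e^{-\Lambda}-o(1),
\]
uniformly in the choice of $r$ and of the ellipsoids.
\end{lemma}

We prove this in Appendix~\ref{S:cover}. It leads to a lower bound on message lengths, which we strengthen by the term
\[
G(Q)\defeq\min\{1,NK(Q/N)\}.
\]

\begin{lemma}\label{L:lower}
Let $\mathbf z$ be as in Lemma~\ref{L:cover}. Let $g_i\propto e^{-Q_i/2}$ be normal densities given by $\kappa$-forms, and let $q_i\ge0$ satisfy $\sum_iq_i\le1$. Then, uniformly,
\[
\E\sup_i\left[\log\frac{q_ig_i(\mathbf z)}{r(\mathbf z)}+G(Q_i(\mathbf z))\right]\le\log c_N+\gamma+o(1).
\]
\end{lemma}

\begin{proof}
Let $\mathbf X$ be the supremum minus $\log c_N$. The event $\mathbf X>u$ is the union of the sets
\[
A_i=\{z: r(z)<c_N^{-1}e^{-u}q_ig_i(z)e^{G(Q_i(z))}\}.
\]
The part of $A_i$ where $Q_i\notin[N/2,2N]$ has probability at most
\[
c_N^{-1}e^{1-u}q_i\Prob(\chi^2_N\notin[N/2,2N])=o(1)\,q_ie^{-u}.
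\]

If the rest of $A_i$ is non-empty, let $z_i$ maximise $Q_i$ over its closure, and set $\rho_i=Q_i(z_i)$ and $E_i=\{Q_i\le\rho_i\}$. Direct calculation gives
\[
g_i(z_i)\vol(E_i)=c_Ne^{-NK(\rho_i/N)}\le c_Ne^{-G(\rho_i)}.
\]
The diameter of $E_i$ is $O(\sqrt N)$, so $r$ varies on it by a factor of $1+o(1)$. Thus
\[
\Prob(\mathbf z\in E_i)\le(1+o(1))\,r(z_i)\vol(E_i)\le(1+o(1))\,q_ie^{-u}.
\]

Summing over $i$ shows that $\Prob(\mathbf X>u)\le2e^{-u}$ for all $u$, once $N$ is large. For each fixed $u$, Lemma~\ref{L:cover} shows that
\[
\Prob(\mathbf X\le u)\ge\exp(-e^{-u})-o(1).
\]
Now write $\E\mathbf X=\int_0^\infty\Prob(\mathbf X>u)\,\text{d}u-\int_{-\infty}^0\Prob(\mathbf X\le u)\,\text{d}u$. By Fatou's lemma, $\limsup\E\mathbf X$ is at most the mean of the Gumbel distribution, which is $\gamma$.
\end{proof}

This lower bound accounts only for the incidental means. We next show that it can be met while encoding $\psi$ as well.

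\begin{lemma}\label{L:upper}
In a diffuse incidental-means problem, $\inf L\le-\log c_N-\gamma+o(1)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$. Let $\omega_0=1-\eta$, let $\omega_k=\eta2^{-k}$ for $k\ge1$, and let
\[
V_k(\psi)=(2\pi e)^{N/2}(\det\Sigma(\psi))^{1/2}e^{-k\sqrt N}.
\]
Draw points $(k,\psi,\mu)$ from a Poisson process of intensity $\omega_k\,h(\text{d}\psi)\,\text{d}\mu/V_k(\psi)$, and give each the weight $\tilde q=V_k(\psi)p(\mu)$. The total weight has mean $1$, and $\sum\tilde qf(x|\psi,\mu)$ has mean $r(x)$. We may therefore let $F(x)$ be a point maximising $\tilde qf(x|\psi,\mu)$.

Set
\[
\mathbf X=\log\frac{c_Nr(\mathbf y)p(\mathbf z)}{\max\tilde qf(\mathbf x|\psi,\mu)} .
\]
Use the normalised weights in Gibbs' inequality, and average over the process. By Jensen's inequality the logarithm of the total weight has non-positive mean, and by \eqref{Eq:indep} replacing $r(z|y)$ with $p(z)$ costs $o(1)$. Hence
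\[
\inf L\le-\log c_N+\E\mathbf X+o(1).
\]

To bound the tail of $\mathbf X$, fix $x$ and $u$. For each $\psi$ put
\[
\iota=\log\frac{f(y|\psi)}{r(y)},\qquad\delta=\lambda\sqrt{2\kappa N},\qquad\alpha=\iota-\lambda|b|-\delta+u-\log c_N .
\]
Consider only those $\psi$ with $\alpha\ge-\sqrt N$, and for each only the level $k=\lfloor\max(\alpha,0)/\sqrt N\rfloor$. Then $a=\alpha-k\sqrt N$ satisfies $|a|\le\sqrt N$.

Suppose that the process has such a point with $Q_\theta(x)\le N+2a$. Then $\lambda|z-\mu|\le\lambda|b|+\delta$, so
\[
\log\frac{\tilde qf(x|\theta)}{r(y)p(z)}\ge\iota-\lambda|b|-\delta-k\sqrt N+\frac{N-Q_\theta(x)}2\ge\log c_N-u,
\]
and therefore $\mathbf X\le u$. For large $N$, the qualifying values of $\mu$ have volume
\[
c_NV_0(\psi)(1+2a/N)^{N/2}\ge c_NV_0(\psi)e^{a-2a^2/N}.
\]
Since $e^\iota h(\text{d}\psi)$ is the posterior given $y$, we obtain $\Prob(\mathbf X>u|x)\le e^{-\Lambda}$, where
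\begin{equation}\label{Eq:Lambda}
\Lambda=e^{u-\delta}\,\E\left[\omega_ke^{-\lambda|b|-2a^2/N}\mathbf 1\{\alpha\ge-\sqrt N\}\,\middle|\,y\right].
\end{equation}

Let $\mathbf W=\E[\,|\iota|/\sqrt N+\lambda|b|\ |\,\mathbf y]$. As $\E|\iota|\le I(\bm\psi;\mathbf y)+2/e$, diffuseness gives $\E\mathbf W\to0$. For fixed $u$, it follows that $\alpha/\sqrt N\to0$ and $\lambda|b|\to0$ in probability, and so $\Lambda\to(1-\eta)e^u$ in probability. Thus
\begin{equation}\label{Eq:tail}
\limsup\Prob(\mathbf X>u)\le\exp(-(1-\eta)e^u).
\end{equation}

It remains to check uniform integrability. With posterior probability at least $1-e^{-2}-\frac14>\frac12$, we have both $\iota\ge-2$ and $|\iota|/\sqrt N+\lambda|b|\le4\mathbf W$. On this event, for large $N$ and all $u\ge4\mathbf W$, we have $\alpha\ge-\sqrt N$ and $k\le4\mathbf W+u/2+1$. Using $\omega_k\ge\eta e^{-k}$ in \eqref{Eq:Lambda} gives $\Lambda\ge c\eta e^{u/2-8\mathbf W}$, for an absolute $c>0$. Consequently,
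\[
\Prob(\mathbf X>16\mathbf W+u)\le\exp(-c\eta e^{u/2})\quad\text{for all }u\ge0,
\]
and the positive part of $\mathbf X$ is uniformly integrable.

Integrating \eqref{Eq:tail} now yields $\limsup\E\mathbf X\le-\gamma-\log(1-\eta)$. Finally, let $\eta\to0$.
\end{proof}

Because the two bounds meet, an optimal code-book has no message length left to spend on misdescribing $y$. This is our first main result.

\begin{thm}\label{T:oracle}
In a diffuse incidental-means problem, uniformly over all code-books $F$ and all orthogonal projections $P$ of rank $k\le N/2$,
\begin{equation}\label{Eq:main}
D\big(F;(y,Pz)\big)\le L(F)-\inf L+\frac12\log\frac N{N-k}+o(1).
\end{equation}
In particular, $D(F;(y,Pz))\to0$ for near-optimal code-books whenever $k=o(N)$.

Moreover, near-optimal code-books satisfy
\begin{equation}\label{Eq:fit}
\frac{Q_{F(\mathbf x)}(\mathbf x)-N}{\sqrt N}\to0\quad\text{in probability.}
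\end{equation}
\end{thm}

\begin{proof}
Let $t=(y,Pz)$, let $z'$ be the component of $z$ in the kernel of $P$, and let $q(\theta_i|t)=\Prob(F(\mathbf x)=\theta_i|t)$. The chain rule for divergence gives
\begin{equation}\label{Eq:chain}
L(F)=D(F;t)+\E\log\frac{r(\mathbf z'|\mathbf t)}{q(F(\mathbf x)|\mathbf t)\,f(\mathbf z'|\mathbf t,F(\mathbf x))}.
\end{equation}

For each $t$, the function $\log r(z'|t)$ is $\lambda$-Lipschitz. Each $f(z'|t,\theta_i)$ is a normal density given by a $\kappa$-form, because its precision matrix is a compression of $\Sigma(\psi_i)^{-1}$. Applying Lemma~\ref{L:lower} conditionally on $t$, in dimension $N-k$, shows that the last term of \eqref{Eq:chain} is at least $-\log c_{N-k}-\gamma-o(1)$. Together with Lemma~\ref{L:upper}, this is \eqref{Eq:main}.

Taking $k=0$ and keeping the term $G$ gives
\[
\E\,G(Q_{F(\mathbf x)}(\mathbf x))\le L(F)-\inf L+o(1).
\]
For near-optimal code-books, therefore, $NK(Q/N)\to0$ in probability, which is equivalent to \eqref{Eq:fit}.
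\end{proof}

\begin{cor}\label{C:NS}
Consider Neyman-Scott with $\bm\theta$ drawn from a proper Wallace prior, and let $\hat{\bm\theta}=F(\mathbf x)$ for near-optimal code-books. For $k=o(N)$, define the residuals
\[
U(\theta)=\left(\frac wv,\frac{m_1-\mu_1}{\sqrt v},\ldots,\frac{m_k-\mu_k}{\sqrt v}\right).
\]
Then $(U(\bm\theta),U(\hat{\bm\theta}))$ is within $o(1)$, in total variation, of two independent copies of $U(\bm\theta)$. In particular, for fixed $k$,
\[
\left(\sqrt{\frac\nu2}\Big(\frac{\widehat{\sigma^2}}{\sigma^2}-1\Big),\ \frac{\hat\mu_1-\mu_1}{\sigma/\sqrt J},\ldots,\frac{\hat\mu_k-\mu_k}{\sigma/\sqrt J}\right)\Rightarrow\mathcal N(0,2I),
\]
whereas for the estimate $(\frac J{J-1}s^2,m)$ the limit is $\mathcal N(0,I)$.
\end{cor}

\begin{proof}
The law of $U(\theta)$ under $\theta$ does not depend on $\theta$. By Lemma~\ref{L:NSdiffuse}, Theorem~\ref{T:oracle} and Pinsker's inequality, $U(\hat{\bm\theta})$ is within $o(1)$ of this law.

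Now condition on $\mathbf w/\mathbf v$ and $(\mathbf m-\bm\mu)/\sqrt{\mathbf v}$, which are independent of $\bm\theta$. Then $(\log\mathbf w,\mathbf m)$ arises from $(\log\mathbf v,\bm\mu)$ by two shifts. In probability, the shift of $\bm\mu$ has length $O(\sqrt N)$ and the shift of $\log\mathbf v$ is $o(1)$. Each changes the law by $o(1)$ in total variation: the former because $\lambda\sqrt N\to0$, and the latter because translation is continuous in $L^1$. Hence $U(\bm\theta)$ is asymptotically independent of $\mathbf x$, and so of $U(\hat{\bm\theta})$, which is a function of $\mathbf x$.

For the limit law, subtract the two sets of residuals, using $\sqrt{\nu/2}\log(\chi^2_\nu/\nu)\Rightarrow\mathcal N(0,1)$.
\end{proof}

The imitation does not extend to all $N$ means at once.

\begin{cor}
In a diffuse incidental-means problem with near-optimal code-books, suppose that one is shown $\mathbf x$ and, in random order, $\bm\theta$ and $F(\mathbf x)$. With probability tending to $1$, the candidate with the smaller value of $|Q_\theta(\mathbf x)-N|$ is $F(\mathbf x)$.
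\end{cor}

\begin{proof}
Compare \eqref{Eq:fit} with $(Q_{\bm\theta}(\mathbf x)-N)/\sqrt N\Rightarrow\mathcal N(0,2)$.
\end{proof}

Thus a test that uses no knowledge of the code-book exposes SMML, whose $\chi^2$ statistic is too close to its expectation.

The next corollary concerns means that have nothing to do with the problem of interest.

\begin{cor}
Fix an estimation problem $(\mathbf y,\bm\psi)$ with a proper prior $h$, finite mutual information, a compact metric parameter space, and likelihoods that depend continuously on $\psi$ in $L^1$. Assume that no other prior has the same marginal.

Append independent observations $\mathbf z\sim\mathcal N(\mu,I)$ with a diffuse prior on $\mu$, and let $\hat{\bm\psi}$ be the estimate of $\psi$ given by near-optimal code-books for the joint problem. Then $\hat{\bm\psi}$ is asymptotically an independent draw from the posterior given $\mathbf y$. That is, for bounded measurable $A$ and continuous $B$ and $C$,
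\[
\E\big[A(\mathbf y)B(\bm\psi)C(\hat{\bm\psi})\big]\to\E\big[A(\mathbf y)\,\E(B(\bm\psi)|\mathbf y)\,\E(C(\bm\psi)|\mathbf y)\big].
\]
\end{cor}

\begin{proof}
Let $h_N$ be the law of $\hat{\bm\psi}$. By Theorem~\ref{T:oracle}, the law of $(\hat{\bm\psi},\mathbf y)$ is within $o(1)$ of $h_N(\text{d}\psi)f(y|\psi)$. Every weak limit point of $h_N$ therefore has the marginal $r(y)$, so $h_N\Rightarrow h$.

By \eqref{Eq:indep}, replacing $B(\bm\psi)$ with $\bar B(\mathbf y)=\E(B(\bm\psi)|\mathbf y)$ changes the left-hand side by $o(1)$. Up to another $o(1)$, it is then the integral against $h_N$ of the continuous function $C(\psi)\int A(y)\bar B(y)f(y|\psi)\,\text{d}y$. This converges to the right-hand side.
\end{proof}

For example, in deciding between two hypotheses in the presence of enough irrelevant data, SMML selects a hypothesis of posterior probability $0.1$ one time in ten.

\subsection{Inconsistency at fixed parameter values}

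We now fix the true parameter in the Neyman-Scott problem. Write the code-words as $\theta_i=(v_i,\mu_i)$, where $\mu_i$ now denotes a vector. Let $g_i$ be the density of $\mathcal N(\mu_i,v_iI)$, and let $M(x)=\sup_iq_if(x|\theta_i)$.

Optimality enters only through the next two lemmas. The first part of Lemma~\ref{L:exchange} and the centroid condition used for Lemma~\ref{L:mass} are standard; see, e.g., \cite{Dowty}.

\begin{lemma}\label{L:exchange}
If $F$ is locally optimal, then $F(x)$ attains $M(x)$ for almost every $x$. Furthermore, for every $\theta$ and every $A$ with $0<r(A)<\infty$,
\begin{equation}\label{Eq:add}
r(A)\inf_{x\in A}f(x|\theta)\le e\sup_{x\in A}M(x).
\end{equation}
\end{lemma}

\begin{proof}
Move a subset $A$ of the region of $\theta_i$ to $\theta_j$. By concavity of $-q\log q$, the integral in \eqref{Eq:change} is at most $\int_Ar\log[q_if(x|\theta_i)/q_jf(x|\theta_j)]$. This proves the first claim.

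Next, move an arbitrary $A$ to $\theta$. If this removes mass $a_i$ from the region of $\theta_i$, then the complement of $A$ contributes at most $\sum_i(q_i-a_i)\log\frac{q_i}{q_i-a_i}\le r(A)$. The set $A$ contributes at most $\int_Ar\log[M(x)/r(A)f(x|\theta)]$. If \eqref{Eq:add} failed, the sum would be negative.
\end{proof}

\begin{lemma}\label{L:mass}
Let $F$ be locally optimal under a prior with an $(\eta,\epsilon,R)$-plateau, scaled so that $p\le1$. Uniformly over $S\subseteq\setR^N$ and $V\le2$, the code-words with $\mu_i\in S$ and $\eta/2\le v_i\le V$ have total mass at most $e^{o(N)}$ times the volume of the $\sqrt{2JVN}$-neighbourhood of $S$.
\end{lemma}

We prove this in Appendix~\ref{S:mass}.

The idea behind our second main result is as follows. If the true $\mu$ lies near a code-word whose variance is somewhat too large, that code-word describes the data unusually cheaply. To be consistent, the code-book needs an equally cheap code-word with the correct variance. The same $m$ could also have come from a slightly smaller variance and a different $\mu$, so the demand is passed down to ever finer scales. Eventually it exceeds the mass permitted by Lemma~\ref{L:mass}.

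\begin{thm}\label{T:inconsistent}
For every $J\ge2$ there are $\eta,\epsilon,R>0$ and a finite set $\mathcal V\subset[\eta,1]$ with the following property. Let $F_N$ be any locally optimal code-books for Neyman-Scott priors with an $(\eta,\epsilon,R)$-plateau. Then for every $\mu\in[-R,R]^\infty$ outside a set that is meagre in the product topology, there is a $v\in\mathcal V$ such that, under $(v,\mu)$, the estimate $\hat v$ does not converge to $v$ in probability.
\end{thm}

\begin{proof}
Throughout, $N$ is large, and $C$ denotes constants that depend only on $J$. Let $\tau_0=(J-1)/J$ and
\[
\beta\defeq\frac{1-\tau_0}2-(J-1)K(\tau_0)=\frac12-\frac{J-1}2\log\frac J{J-1}>0 .
\]
We will choose constants in the order $\eta,T,\xi,R_1,\epsilon,R_0,R,\delta$, each depending only on $J$ and on its predecessors. Put
\[
\Delta=\frac{\log(\tau_0/\eta)}T,\qquad\tau_l=\tau_0e^{-l\Delta},\qquad\mathcal V=\{1,\tau_0,\ldots,\tau_T\},
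\]
so that $\tau_T=\eta$. We require $\Delta\le\frac12$, $\epsilon\le\xi\le\frac13$ and $\delta\le\min\{\xi,\Delta,\frac1{4(T+1)}\}$.

By \eqref{Eq:NS} and Lemma~\ref{L:exchange}, $F$ selects a code-word maximising
\[
\ell_i(w,m)\defeq\frac1N\log\big(q_ig_i(m)\big)-(J-1)K(w/v_i),
\]
and the maximum, $\ell(x)$, equals $N^{-1}\log M(x)+o(1)$. For $v_i\in[\eta/2,2]$, Lemma~\ref{L:mass} with $S=\{\mu_i\}$ gives $q_i\le e^{o(N)}(4\pi eJv_i)^{N/2}$. Hence, for such code-words,
\begin{equation}\label{Eq:near}
q_ig_i(m)\ge e^{-N}\quad\Longrightarrow\quad|m-\mu_i|\le C\sqrt{Nv_i}.
\end{equation}

Suppose that the conclusion is false. For each $N_0$, the sequences $\mu\in[-R,R]^\infty$ satisfying
\begin{equation}\label{Eq:uniform}
\Prob\big(|\log(\hat v/v)|>\delta\ \big|\ v,\mu\big)\le\delta\quad\text{for all }v\in\mathcal V\text{ and }N\ge N_0
\end{equation}
form a closed set. The union of these sets is not meagre, so one of them has an interior point. Thus \eqref{Eq:uniform} holds for every $\mu\in[-R,R]^\infty$ whose first $k$ coordinates take certain fixed values, with $k$ not depending on $N$. Call such sequences, and their initial segments of length $N$, \emph{admissible}.

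\emph{Step 1: there is a code-word of full mass near the admissible set.}

Let $Z$ be standard normal, and choose $R_1$ such that $\E\max(\sqrt2|Z|-R_1,0)^2<\xi^2$. Call $m$ \emph{typical for $i$} if $|m-\mu_i|^2\ge(1-\xi)Nv_i$ and $m-\mu_i$ is within $\xi\sqrt N$ of $[-R_1,R_1]^N$. By Chernoff's bound, we can choose $\epsilon$ so that, whenever $v_i\le2$, the atypical $m$ have $g_i$-probability at most $e^{-5\epsilon N}$.

Generate $x$ with $v=1$ and an admissible $\mu$ whose free coordinates are independent and uniform on $[-R_0,R_0]$. By the plateau condition,
\[
r(x)\ge e^{-\epsilon N}\left(\int_{1/2}^2h(v)C_\nu e^{-\nu K(w/v)}\,\text{d}v\right)\prod_{n=1}^N\min_{1/2\le v\le2}\Prob\big(|m_n+\sqrt vZ|\le R\big),
\]
where the last probability is over $Z$. As $w\to1$, the integral is bounded away from zero. For $n>k$, the logarithms of the factors are i.i.d., and their mean tends to $0$ as $R\to\infty$. Taking $R\ge R_0+3R_1$ large enough, we get $r(x)\ge e^{-2\epsilon N}$ with probability tending to $1$.

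For each $\theta=(1,\mu)$, let $A$ be the set of $x$ with
\[
r(x)\ge e^{-2\epsilon N},\qquad\ell(x)<-3\epsilon,\qquad\Big|\log f(x|\theta)+\frac N2\log(2\pi e)\Big|\le N^{2/3}.
\]
The last condition holds with probability tending to $1$, and makes $r(A)$ finite. Since $r(A)\ge e^{-2\epsilon N}\Prob(A|\theta)/\sup_Af(x|\theta)$, inequality \eqref{Eq:add} gives $\Prob(A|\theta)\le e^{-\epsilon N+o(N)}$.

Together with \eqref{Eq:uniform} and the law of large numbers, this shows that with probability at least $\frac12$:
\begin{itemize}
\item the selected code-word has $|\log v_i|\le\delta$ and $q_ig_i(m)\ge e^{-3\epsilon N}$;
\item $m$ is within $2\sqrt N$ of $[-R_0,R_0]^N$, and within $\xi\sqrt N$ of $[-R_0-R_1,R_0+R_1]^N$.
\end{itemize}

On this event, by \eqref{Eq:near}, $\mu_i$ is within $C\sqrt N$ of $[-R_0,R_0]^N$. If $d$ is the distance to this cube, then integrating $e^{(C^2N-d^2)/R_0}$ shows that its $C\sqrt N$-neighbourhood has volume at most $e^{C^2N/R_0}(2R_0+\sqrt{\pi R_0})^N$. So, for large enough $R_0$, Lemma~\ref{L:mass} bounds the total mass of the code-words selectable on this event by $(2R_0)^Ne^{\epsilon N+o(N)}$.

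For each of them, the set of atypical $m$ with $q_ig_i(m)\ge e^{-3\epsilon N}$ has volume at most $q_ie^{-2\epsilon N}$. The density of $m$ is at most $(2R_0)^{k-N}$. The probability that the event occurs with $m$ atypical for the selected code-word is therefore at most $e^{-\epsilon N+o(N)}$.

Some outcome in the event is consequently typical. Its code-word, $\theta_*$, has $|\log v_*|\le\delta$, has $\mu_*$ within $2\xi\sqrt N$ of $[-R_0-2R_1,R_0+2R_1]^N$, and satisfies
\begin{equation}\label{Eq:star}
\frac1N\log q_*-\frac12\log(2\pi v_*)\ge\frac{1-\xi}2-3\epsilon\ge\frac12-4\xi .
\end{equation}

\emph{Step 2: its advantage is inherited at finer scales.}

Let $B$ be a standard Brownian motion in $\setR^N$, and now let $m=\mu_*+B(\tau_0)$. For $0\le l\le T$, let $\mu^l$ be the admissible vector nearest to $\mu_*+B(\tau_0-\tau_l)$, and set
\[
m^l=\mu^l+B(\tau_0)-B(\tau_0-\tau_l).
\]
Independently, draw $w^l\sim\tau_l\chi^2_\nu/\nu$. Conditionally on $\mu^l$, the pair $x^l=(w^l,m^l)$ is a Neyman-Scott observation with parameters $(\tau_l,\mu^l)$, so \eqref{Eq:uniform} applies to it.

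Let $i_l$ be the code-word selected at $x^l$. By the choices of $R_1$, $R$ and $\delta$, with probability at least $\frac12$ we have, for all $l$,
\begin{equation}\label{Eq:event}
\begin{gathered}
|\log(v_{i_l}/\tau_l)|\le\delta,\qquad|m^l-m|\le4\xi\sqrt N,\\
w^l=(1+o(1))\tau_l,\qquad|m-\mu_*|^2=(1+o(1))N\tau_0 .
\end{gathered}
\end{equation}

On this event, \eqref{Eq:star} gives
\[
\ell(x^0)\ge\ell_*(x^0)\ge\beta-C\xi.
\]
If $\ell(x^l)\ge0$, then \eqref{Eq:near} applies to $i_l$ at $m^l$. Moving $m^l$ by at most $8\xi\sqrt N$ then lowers $N^{-1}\log g_{i_l}$ by at most $C\xi/\eta$. Also, $K(w^{l+1}/v_{i_l})\le C\Delta^2$. Hence
\[
\ell(x^{l+1})\ge\ell_{i_l}(x^{l+1})\ge\ell(x^l)-C\Delta^2-C\xi/\eta .
\]

We have $T\Delta^2=\log^2(\tau_0/\eta)/T$. By choosing $T$ large and then $\xi$ small, we make the sum of all these losses, including that of a last move from $m^T$ to $m$, less than $\beta/2$. By induction, on the event \eqref{Eq:event} the code-word $j=i_T$ satisfies
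\begin{equation}\label{Eq:fine}
\eta/2\le v_j\le2\eta\qquad\text{and}\qquad q_jg_j(m)\ge e^{\beta N/2}.
\end{equation}

\emph{Step 3: the finest scale does not have enough mass.}

By \eqref{Eq:near}, this $\mu_j$ is within $(\sqrt{\tau_0}+C\sqrt\eta)\sqrt N$ of $\mu_*$. By Lemma~\ref{L:mass}, the code-words in that ball with $v_j\in[\eta/2,2\eta]$ have total mass at most
\[
e^{o(N)}(2\pi e\tau_0)^{N/2}(1+C\sqrt\eta)^N.
\]
For each $j$, the set of $m$ satisfying \eqref{Eq:fine} has volume at most $q_je^{-\beta N/2}$. On the shell in \eqref{Eq:event}, the density of $m$ is $(2\pi e\tau_0)^{-N/2}e^{o(N)}$. Therefore
\[
\frac12\le e^{-\beta N/2+o(N)}(1+C\sqrt\eta)^N .
\]
As $C$ and $\beta$ depend only on $J$, we may choose $\eta$ at the outset so that the right-hand side tends to $0$. This is a contradiction.
\end{proof}

\begin{cor}\label{C:priors}
Under each of the following priors, for every sequence of locally optimal code-books, there are a $\sigma$ and a bounded sequence of means at which the SMML estimate of $\sigma^2$ is inconsistent:
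\begin{enumerate}
\item the Wallace prior;
\item any proper Wallace prior for which $\sigma_+/\sigma_-$ exceeds a constant depending only on $J$;
\item any prior under which $\sigma$ has a fixed positive, continuous probability density on $(0,\infty)$ and, independently, the means are i.i.d.\ with a fixed bounded, continuous density, proper or not.
\end{enumerate}
\end{cor}

\begin{proof}
Local optimality is unaffected by a change of origin and units, so it suffices to find a plateau after such a change.

In the first case, $p=1$. In the second, choose units in which the range of $v$ contains $[\eta/2,4]$. Then $p$ is maximal at $0$, and $p(\mu)/p(0)\ge e^{-RN/T_N}$ on $[-R,R]^N$. In the third, place the origin at a point where the density of a single mean exceeds $e^{-\epsilon}$ times its supremum, and take units so small that this remains true throughout $[-R,R]$.

Theorem~\ref{T:inconsistent} now applies, and by Baire's theorem the complement of a meagre set is non-empty.
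\end{proof}

For a wide enough proper Wallace prior, Corollaries~\ref{C:NS} and~\ref{C:priors} describe the very same exactly optimal code-books. They are compatible because the first averages over the prior, whereas the means found by the second depend on the code-books and can have negligible prior probability. The estimate $\frac J{J-1}s^2$, by comparison, has half the asymptotic variance and is consistent at every sequence of means.

\appendices

\section{Proof of the covering bound}\label{S:cover}

We first prove the analogous statement for Gaussian half-spaces, and then reduce Lemma~\ref{L:cover} to it. Here $\mathbf Z$ is a standard normal vector, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

\subsection{Half-spaces}

\begin{lemma}\label{L:half}
There are $\epsilon_T$, tending to $0$ as $T\to\infty$, such that in any dimension, for any countable family of half-spaces $H_i$ at distance at least $T$ from the origin,
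\[
\Prob\Big(\mathbf Z\notin\bigcup_iH_i\Big)\ge\exp\Big(-(1+\epsilon_T)\sum_i\Prob(\mathbf Z\in H_i)\Big),
\]
provided that $T\ge2$.
\end{lemma}

\begin{proof}
We may assume that the family is finite, with $H_i=\{z:\langle z,n_i\rangle>t_i(0)\}$ for distinct unit vectors $n_i$. For $u\ge0$, let
\[
t_i=t_i(u)=\sqrt{t_i(0)^2+2u},\qquad P_u=\{z:\langle z,n_i\rangle\le t_i\text{ for all }i\}.
\]
Let $d_i$ be the Gaussian surface measure of the $i$th facet of $P_u$, divided by $\Prob(\mathbf Z\in P_u)$. Differentiation and the divergence theorem give, respectively,
\begin{equation}\label{Eq:facets}
\frac{\text{d}}{\text{d}u}\log\Prob(\mathbf Z\in P_u)=\sum_i\frac{d_i}{t_i},\qquad\bar z\defeq\E(\mathbf Z|\mathbf Z\in P_u)=-\sum_id_in_i .
\end{equation}
Indices with $d_i=0$ can be ignored. The function $d(a)=\varphi(a)/\Phi(a)$ decreases from $\infty$ to $0$, so we may define $a_i$ by $d(a_i)=d_i$.

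Conditionally on $\mathbf Z\in P_u$, the variable $\langle\mathbf Z,n_i\rangle$ has a density on $(-\infty,t_i]$ whose value at $t_i$ is $d_i$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so this density is $\varphi$ times a log-concave function. Compare it with the density $y\mapsto\varphi(y-t_i+a_i)/\Phi(a_i)$ on the same half-line, which has mean $t_i-a_i-d_i$.

The ratio of the two densities is log-concave and equals $1$ at $t_i$. The set where it is at least $1$ is thus an interval ending at $t_i$, so the first density has the larger mean:
\[
\langle\bar z,n_i\rangle\ge t_i-a_i-d_i.
\]
Multiplying by $d_i$, summing, and using \eqref{Eq:facets}, we get
\begin{equation}\label{Eq:positive}
\sum_id_i(a_i+d_i-t_i)\ge|\bar z|^2\ge0 .
\end{equation}

Next, we claim that for all real $a$ and all $t\ge T$, with $d=d(a)$,
\begin{equation}\label{Eq:scalar}
d\,(a+d-t+1/t)\le(1+\epsilon'_T)\,\varphi(t)/t,
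\end{equation}
where $\epsilon'_T\to0$. The function $a+d(a)$ is increasing, since its derivative is the variance of a truncated normal. This makes the left-hand side negative for $a\le t-1$. For $a>t-1$, the inequalities $1+y\le e^y$ and $\varphi(a)\le\varphi(t)e^{-t(a-t)}$ bound it by
\[
\frac dt\,e^{t(a-t)+td}\le\frac{\varphi(t)}t\cdot\frac{\exp\big(t\varphi(t-1)/\Phi(t-1)\big)}{\Phi(t-1)},
\]
which proves \eqref{Eq:scalar}.

Combining \eqref{Eq:positive} and \eqref{Eq:scalar},
\[
\sum_i\frac{d_i}{t_i}\le(1+\epsilon'_T)\sum_i\frac{\varphi(t_i)}{t_i}\le(1+\epsilon'_T)\,e^{-u}\sum_i\frac{\varphi(t_i(0))}{t_i(0)} .
\]
Integrate over $u\ge0$, using \eqref{Eq:facets} and $\Prob(\mathbf Z\in P_u)\to1$. The lemma follows, because $\varphi(t)/t\le(1+t^{-2})(1-\Phi(t))$.
\end{proof}

\subsection{Ellipsoids}

\begin{proof}[Proof of Lemma~\ref{L:cover}]
Let $\epsilon=N^{-1/3}$ and $\zeta=N^{-1/12}$. Let $\mathbf z'=\mathbf z+\epsilon\mathbf Z$, with $\mathbf Z$ independent of $\mathbf z$. Since $\E e^{\pm\lambda\epsilon|\mathbf Z|}\to1$, the density of $\mathbf z'$ is $(1+o(1))r$. It is therefore enough to prove the bound for $\mathbf z'$.

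Consider one ellipsoid, $E=\{Q\le\rho\}$, and place the origin at its centre, so that $Q(z)=z^\top Az$. All estimates below are uniform in the choice of ellipsoid. On $\{Q\le3N\}$ we have $r=(1+o(1))r(0)$. Expand
\[
Q(z+\epsilon Z)=Q(z)+2\epsilon\langle Az,Z\rangle+\epsilon^2\tr A+W,\qquad W\defeq\epsilon^2(Z^\top AZ-\tr A).
\]
Here $\E\mathbf W^2=O(N^{-1/3})$ and $\E e^{\pm2\mathbf W}\le e^{O(N^{-1/3})}$. It follows that $\Prob(\mathbf W<-\zeta)\to0$ and $\E e^{|\mathbf W|}\to1$.

For $\rho<Q(z)\le3N$, define the half-space
\[
H(z)=\{Z:Q(z)+2\epsilon\langle Az,Z\rangle+\epsilon^2\tr A\le\rho+\zeta\},
\]
and for other $z$ let $H(z)$ be empty. We verify three properties.

First, the distance of $H(z)$ from the origin is at least $(\epsilon^2N/\kappa-\zeta)/(2\epsilon\sqrt{3\kappa N})$, which tends to infinity.

Second, $Z\in H(z)$ implies $Q(z+\epsilon Z)\le\rho+\zeta+W$. Integrating over $z$ for each $Z$, and using $\rho\ge N/2$,
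\begin{align}
\Prob(\mathbf Z\in H(\mathbf z))&\le(1+o(1))\,r(0)\vol(E)\,\E\Big(1+\frac{\zeta+|\mathbf W|}\rho\Big)^{N/2}\nonumber\\
&\le(1+o(1))\Prob(\mathbf z\in E).\label{Eq:H1}
\end{align}

Third,
\begin{equation}\label{Eq:H2}
\Prob(\mathbf z'\in E,\ \mathbf Z\notin H(\mathbf z))=o(1)\Prob(\mathbf z\in E).
\end{equation}
Indeed, $r(z'-\epsilon Z)\le(1+o(1))r(0)e^{\lambda\epsilon|Z|}$ for $z'\in E$. By the Cauchy-Schwarz inequality, it thus suffices to show that $Z\in H(z'-\epsilon Z)$ with probability tending to $1$ when $z'$ is uniform on $E$ and $Z$ is an independent standard normal vector. Under that distribution, $Q(z')=\rho-O_P(1)$ and $\epsilon\langle Az',Z\rangle=O_P(N^{1/6})$, so
\[
Q(z'-\epsilon Z)=\rho+\epsilon^2\tr A+O_P(N^{1/6}).
\]
As $\epsilon^2\tr A$ has order $N^{1/3}$, this lies in $(\rho,3N]$ with probability tending to $1$. The remaining condition for membership is $Q(z')-W\le\rho+\zeta$, which holds whenever $W\ge-\zeta$. This proves \eqref{Eq:H2}.

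Finally, apply Lemma~\ref{L:half} conditionally on $\mathbf z$ to the half-spaces $H_i(\mathbf z)$ of all the ellipsoids. By Jensen's inequality and \eqref{Eq:H1},
\[
\Prob\Big(\mathbf Z\notin\bigcup_iH_i(\mathbf z)\Big)\ge e^{-(1+o(1))\Lambda}.
\]
By \eqref{Eq:H2}, the probability that this event occurs while $\mathbf z'\in\bigcup_iE_i$ is $o(1)\Lambda$.
\end{proof}

\section{Proof of the mass bound}\label{S:mass}

\begin{proof}[Proof of Lemma~\ref{L:mass}]
Let $\eta/2\le v_i\le2$, and put $\bar v(x)=\big((J-1)w+|m-\mu_i|^2/N\big)/J$. Up to terms not involving $v$,
\[
-\log f(x|v,\mu_i)=\frac{NJ}2\left(\log v+\frac{\bar v(x)}v\right).
\]
If the mean of $\bar v$ over the region of $\theta_i$ exceeded $v_i$, a slight increase of $v_i$ would contradict local optimality. By Markov's inequality, the region therefore has a subset $B_i$, of mass at least $q_i/2$, on which $\bar v\le2v_i$. On $B_i$ we have $|m-\mu_i|^2\le2Jv_iN$ and $w\le8$. The sets $B_i$ are disjoint.

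If $h$ is a probability density, then the marginal density of $m$ is at most $1$, and the lemma follows with the factor $2$.

Now let $h(v)=1/v$, so that $r\le1$ with respect to $\text{d}\log w\,\text{d}m$. The parts of the $B_i$ with $w\ge e^{-N}$ have total mass at most $N+3$ times the volume in the lemma's statement. It remains to show that the rest of each $B_i$ has mass $o(q_i)$.

Fix an integer $k\ge N$, and divide $\setR^N$ into cubes of side $e^{-k/2}$. For one such cube, $D$, let $A$ be the part of $B_i$ with $m\in D$ and $e^{-k-1}\le w<e^{-k}$. Let $\theta$ have $v=e^{-k}$ and $\mu$ at the centre of $D$. By \eqref{Eq:NS}, almost everywhere on $A$,
\[
f(x|\theta)\ge\frac{e^{-CN}}{\vol(D)}\qquad\text{and}\qquad M(x)=q_if(x|\theta_i)\le q_ie^{CN-kN/2},
\]
where $C$ depends only on $J$ and $\eta$. By \eqref{Eq:add}, $r(A)\le q_i\vol(D)e^{1+2CN-kN/2}$.

The cubes that meet the ball $|m-\mu_i|^2\le4JN$ have total volume at most $e^{O(N)}$. Summing over them, and then over $k\ge N$, gives at most $q_ie^{O(N)-N^2/2}$, as required.
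\end{proof}

\end{document}
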